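# High-dimensional variable screening under latent confounding: How many predictors can Gaussian factors hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factors make predictors collinear. When they also enter the regression error, they can cancel the association between a relevant predictor and the response. We determine what screening can achieve with no lower bound on factor strength, no eigengap and no condition on how the loadings are spread, so that the coefficients need not be identifiable. The setting is a Gaussian model with $r$ factors and independent idiosyncratic components, where $p$ is superpolynomial in $n$, $r^2\log p=o(n)$, and the standardized loadings are at most polynomial in $p$. Call a predictor relevant if its idiosyncratic component has absolute correlation at least $b$ with the response, and let $\mu=4\log p/(nb^4)$ be a fixed noninteger. The minimax number of relevant predictors missing from a list of size $n$ is then, asymptotically, exactly $r+\lfloor\mu\rfloor$. In the spiked population model, where the idiosyncratic variances are equal, it is $\lfloor\mu\rfloor$, so sure screening has a sharp threshold at $nb^4=4\log p$. Both values are attained, in polynomial time for each fixed $\mu$, by profiling out selected predictors instead of principal components.

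**KEYWORDS:** endogeneity, factor model, minimax theory, multicollinearity, profiling, screening, spiked population model

## 1 | INTRODUCTION

When a regression has many more predictors than observations, the list of candidates is usually shortened before a model is fitted. *Sure independence screening* (Fan & Lv, 2008) ranks the $p$ predictors by marginal correlation and keeps fewer than $n$ of them. For independent predictors, it retains standardized effects of larger order than $\sqrt{\log p/n}$. A predictor dropped at this stage is not reconsidered, so a screening method is judged mainly by what it misses.

Latent factors distort marginal correlations, and two remedies have been developed. Factor profiling projects out leading principal components (Wang, 2012; Fan, Ke, & Wang, 2020; Xu et al., 2026). Preconditioning equalizes the singular values of the design (Jia & Rohe, 2012; Wang & Leng, 2016; Nouraie & Muller, 2026). Zhao et al. (2020) observed that weak factors survive profiling, and they combined the two remedies in *preconditioned profiled independence screening* (PPIS). In their last simulation, Example 6, the weak factors also enter the regression error. Their theory assumes an error independent of the predictors and does not cover that case.

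Standard guarantees under such endogeneity require strong factors. Wang (2012) assumes pervasive factors. Spectral deconfounding assumes dense confounding (Ćevid, Bühlmann, & Meinshausen, 2020); in Guo, Ćevid, and Bühlmann (2022), the smallest singular value of the loading matrix must dominate $\sqrt{rp/n}$. The weak factor theory of Jiang, Uematsu, and Yamagata (2025) needs factor eigenvalues of larger order than $\sqrt p$. Kelner, Koehler, Meka, and Rohatgi (2024) allow arbitrary loadings, but their error is exogenous. Without further assumptions, the coefficients are not identifiable (D'Amour, 2019), although their bias can be bounded when the factor model is identified (Zheng, D'Amour, & Franks, 2021).

Screening does not require identification, because a doubtful predictor can be kept. To cancel an effect of size $b$, the factors must load at least about $b$ on the predictor concerned. This can leave a trace of order $b^2$ in the covariance matrix of the predictors. The question is how many effects can be cancelled before that trace becomes visible.

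In this article, we answer this question for Gaussian factor models with independent idiosyncratic components and polynomially bounded loadings, when $\log n=o(\log p)$ and $r^2\log p=o(n)$. For a fixed noninteger $\mu=4\log p/(nb^4)$, the factors can hide exactly
$$
r+\lfloor\mu\rfloor
$$
relevant predictors from the best list of size $n$. They can hide exactly $\lfloor\mu\rfloor$ if the idiosyncratic variances are equal. The critical effect size is therefore $(4\log p/n)^{1/4}$, in place of the usual order $(\log p/n)^{1/2}$. To our knowledge, no earlier screening guarantee covers endogenous factors of unrestricted weakness and shape.

Several ingredients have antecedents. The fourth root and the scan over small submatrices are familiar from sparse principal component analysis and correlation detection (Johnstone & Lu, 2009; Berthet & Rigollet, 2013; Arias-Castro, Bubeck, & Lugosi, 2015). Our procedure combines column pivoting (Businger & Golub, 1965) with conditional screening (Barut, Fan, & Verhasselt, 2016). Chandrasekaran, Meka, and Stavropoulos (2025) also precondition with selected columns, for prediction with exogenous noise. We bound the number of pivots by a determinant potential, as is common in the bandit literature (Abbasi-Yadkori, Pál, & Szepesvári, 2011). The exact count rests on a geometric inequality that extends the bound of Rankin (1955) on pairwise obtuse vectors. Its proof uses the weights of Lewis (1978) and, as in Bukh and Cox (2020), puts the linear dependencies of a configuration in isotropic position.

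Section 2 presents the model, the procedure and the theorems. Section 3 describes the least favourable examples, and Section 4 concludes. All proofs are in the Supporting Information.

## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Linear regression with latent confounding

We observe $y\in\mathbf R^n$ and $X=(x_1,\dots,x_p)\in\mathbf R^{n\times p}$, where
$$
X=FL^T+U,\qquad y=X\beta+\varepsilon,\qquad \varepsilon=F\alpha+\check\varepsilon. \tag{1}
$$
The factor matrix $F\in\mathbf R^{n\times r}$ has independent $N(0,1)$ entries. The columns of $U$ are $u_j\sim N(0,\sigma_j^2I_n)$ with $\sigma_j>0$, and $\check\varepsilon\sim N(0,\check\sigma^2I_n)$ with $\check\sigma\ge0$. The variables $F,u_1,\dots,u_p,\check\varepsilon$ are independent. The loading matrix $L$ has rows $\ell_j^T$ and need not have full rank. All parameters are unknown.

The *spiked model* is the case $\sigma_1=\dots=\sigma_p$. It is the predictor model of Zhao et al. (2020).

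### 2.2 | Effect size and false negatives

Let $\tau^2>0$ be the variance of an entry of $y$. The correlation between the response and the $j$th idiosyncratic component is $\rho_j=\sigma_j\beta_j/\tau$, and $\sum_j\rho_j^2\le1$. For an effect size $b=b_n>0$ and a list $\hat{\mathcal S}\subseteq\{1,\dots,p\}$, define
$$
\mathcal S_b=\{j:|\rho_j|\ge b\},\qquad \mathrm{FN}=|\mathcal S_b\setminus\hat{\mathcal S}|.
$$
Sure screening means that $\Pr(\mathrm{FN}=0)\to1$. Throughout, we write
$$
\delta=\sqrt{\frac{\log p}{n}},\qquad \mu=\frac{4\log p}{nb^4}=\frac{4\delta^2}{b^4}. \tag{2}
$$

### 2.3 | Pivoted profiled screening

For an index set $T$, let $Q_T$ be the projection onto the orthogonal complement of $\{x_j:j\in T\}$. The covariance matrix of the profiled predictors is
$$
S(T)=\frac{X^TQ_TX}{n-|T|}.
$$
Let $R(T)$ be the corresponding correlation matrix on $T^c$.

The procedure has two versions. The *general version* uses $\Psi(T)=R(T)$. The *spiked version*, which we apply only in the spiked model, uses $\Psi(T)=S(T)/\hat\sigma^2$. Here $\hat\sigma^2$ is $(np)^{-1}\sum_{i>\sqrt n}s_i(X)^2$, rounded up to an integer power of $1+1/n$, and $s_i(X)$ is the $i$th largest singular value of $X$.

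Choose a block size $k\ge1$ and a constant $\eta\in(0,1/4]$. A *block* is a nonempty set $A\subseteq T^c$ with $|A|\le k$. It is *flagged* if its principal submatrix satisfies
$$
\|\Psi_A(T)-I\|_F>(2+\eta)\sqrt{\frac{|A|\log p}{n-|T|}}. \tag{3}
$$

**Step 1 (pivoting).** Start from $T=\varnothing$. Add to $T$ the first flagged block in a fixed ordering of all index sets. Repeat until no block is flagged or $|T|>n/4$.

**Step 2 (screening).** For $j\notin T$, compute
$$
\omega_j=\frac{|x_j^TQ_Ty|}{\|Q_Tx_j\|\,\|y\|}.
$$
The list $\hat{\mathcal S}$ consists of $T$ and the $n_0=\lceil n/\log n\rceil$ indices with the largest $\omega_j$.

The pivots serve as controls for the other predictors, and they are retained because their own effects may have been cancelled. Neither the factors nor their number is estimated. For fixed $k$, the cost is $O(n^2p+np^k)$ arithmetic operations.

The first theorem shows that $o(n)$ pivots decorrelate the whole design. In Theorems 1, 2 and 4, limits are uniform over the parameters allowed by Condition 1.

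**Theorem 1.** *Under Conditions 1–3 in the next section, let $\eta$ be fixed and $k=O(\mu)$. With probability tending to one, Step 1 ends with no flagged block, and*
$$
|T|\le Ck^{3/2}r\sqrt{n\log p}=o(n)
$$
*for a constant $C$. If $k\ge2$, then also $|R_{jl}(T)|\le(2+\eta+o(1))\delta$ for all distinct $j,l\notin T$.*

For comparison, the largest sample correlation among $p$ independent Gaussian predictors is $(2+o_p(1))\delta$ (Cai & Jiang, 2012). The next theorem bounds what can still be hidden after this decorrelation.

**Theorem 2.** *Under Conditions 1–3, fix $\zeta\in(0,1)$, and take $\eta=\zeta/20$ and $k=1+\lceil\eta^{-4}(1+\mu)\rceil$. Then $|\hat{\mathcal S}|\le n$ for large $n$. With probability tending to one, the general version satisfies*
$$
\mathrm{FN}\le r+\lfloor(1+\zeta)\mu\rfloor,
$$
*and in the spiked model the spiked version satisfies $\mathrm{FN}\le\lfloor(1+\zeta)\mu\rfloor$.*

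### 2.4 | Conditions and assumptions

The quantities $p$, $r$ and $b$ may depend on $n$, and $n\to\infty$.

**Condition 1:** Model (1) holds with $r\ge1$, and $\|\ell_j\|^2\le p^K\sigma_j^2$ for all $j$, where $K\ge0$ is any fixed constant.

**Condition 2:** $\mu$ is bounded away from zero, and $\mu\log n=o(\log p)$.

**Condition 3:** $r\mu^{3/2}\delta\to0$.

Condition 1 permits strong, weak, sparse and dense factors together. It does not restrict $\alpha$ or $\beta$. For fixed $\mu$, Conditions 2 and 3 reduce to
$$
\log n=o(\log p),\qquad r^2\log p=o(n). \tag{4}
$$
These hold in the regime of Zhao et al. (2020), where $r$ is fixed and $\log p\asymp n^h$ with $0<h<1$. The second part of (4) says that $r$ is small compared with $b^{-2}$, the upper bound on $|\mathcal S_b|$.

### 2.5 | The matching lower bound

No procedure does essentially better, even with a much longer list and unlimited computation.

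**Theorem 3.** *Under Conditions 2 and 3, fix $\zeta\in(0,1)$. Consider any procedure, possibly randomized, with $|\hat{\mathcal S}|\le p^{\zeta/4}$. There is a sequence of models satisfying Condition 1 along which*
$$
\Pr\{\mathrm{FN}\ge r+\lfloor(1-\zeta)\mu\rfloor\}\to1.
$$
*There is also a sequence of spiked models satisfying Condition 1 along which $\Pr\{\mathrm{FN}\ge\lfloor(1-\zeta)\mu\rfloor\}\to1$.*

Taking $\zeta$ small in Theorems 2 and 3 gives the main result.

**Corollary 1.** *Assume (4), and let $\mu>0$ be a fixed noninteger. Consider bounds on $\mathrm{FN}$ that a list of size at most $n$ can meet with probability tending to one, uniformly under Condition 1. The smallest such bound is $r+\lfloor\mu\rfloor$. Within the spiked model, it is $\lfloor\mu\rfloor$.*

The set $\mathcal S_b$ shrinks as $b$ grows. Hence, under (4) and Condition 1, uniform sure screening in the spiked model is possible if $\liminf nb^4/\log p>4$, and impossible if $\limsup nb^4/\log p<4$.

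### 2.6 | Screening with small blocks

The block size in Theorem 2 does not depend on $r$, but it is too large for practice. Blocks of size one or two already attain the optimal order of $b$. They also recover the square-root rate, for fixed sparsity, when the error happens to be exogenous.

**Theorem 4.** *Assume Condition 1 and (4), and take $\eta=1/4$. The following hold with probability tending to one.*

*(a) If $b\ge5(\log p/n)^{1/4}$, the general version with $k=2$ has $\mathrm{FN}\le r$. In the spiked model, the spiked version with $k=1$ has $\mathrm{FN}=0$.*

*(b) Suppose that $\alpha=0$ and that $\beta$ has $s\ge1$ nonzero entries, with $s\delta\to0$. If $b\ge C\sqrt{s\log p/n}$ for a sufficiently large constant $C$, the general version with $k=2$ has $\mathrm{FN}=0$.*

With $k=1$, the cost is $O(n^2p)$, the same order as for PPIS.

## 3 | LEAST FAVOURABLE EXAMPLES

Two analytic examples explain the two terms in Corollary 1. Each describes a single observation. The variables $f$ and $\xi_j$ are independent standard normal, and all predictors not mentioned are independent standard normal noise.

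**Example 1 (a private factor).** For $b^2\le1/2$, let
$$
x_1=(\xi_1+f)/\sqrt2,\qquad y=b(\xi_1-f)+\check\varepsilon,\qquad \check\sigma^2=1-2b^2.
$$
Then $\rho_1=b$, yet all observed variables are independent standard normal. Each factor can hide one predictor in this way, at every sample size. The construction needs unequal idiosyncratic variances.

**Example 2 (a shared weak factor).** Let $\gamma^2=1-db^2>0$ and $a=b/\gamma$, and set
$$
x_j=\xi_j+af\quad(j\le d),\qquad y=b\sum_{j\le d}\xi_j-\gamma f.
$$
This is a spiked model with $\rho_1=\dots=\rho_d=b$. The response is independent of all predictors, so it carries no information about which ones are relevant.

The only evidence is the covariance matrix $I+a^2\mathbf 1\mathbf 1^T$ of the block. When $db^2$ is small, its Kullback–Leibler divergence from noise over $n$ observations is about $nd^2b^4/4$. The entropy of its location is about $d\log p$, and the two balance at $d=\mu$.

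In the general model, the block can be rescaled to unit variances. This replaces $d^2$ by $d(d-1)$ and moves the balance to $d=\mu+1$. Spending the other $r-1$ factors as in Example 1 gives the total $r+\mu$. The proof of Theorem 3 makes this calculation rigorous, and Theorem 2 shows that no other use of the factors hides more.

## 4 | CONCLUSION

In ultrahigh-dimensional Gaussian factor models, screening retains an exact guarantee even when confounding destroys identifiability. Under the conditions of Corollary 1, limited sample size costs $\lfloor4\log p/(nb^4)\rfloor$ relevant predictors. Unequal idiosyncratic variances cost one more per factor. Example 2 shows that an optimal method must keep some predictors solely because of the covariance structure of the design.

The results do not cover correlated idiosyncratic components, polynomial growth of $p$, or effects too small for Conditions 2 and 3. We do not know whether the sharp constant can be attained with small blocks. The theory is asymptotic, and we have not assessed finite-sample performance numerically.

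## SUPPORTING INFORMATION

### S.1 | Concentration along the pivot path

The letters $C$ and $c$ denote positive constants independent of $n$, and $n$ is taken sufficiently large. Conditions 2 and 3 and $k=O(\mu)$ give
$$
b^2\sqrt k=O(\delta),\qquad \sqrt{\log n/n}+r\delta^2=o(b^2),\qquad k^{3/2}r\delta=o(1),\qquad k\log n=o(\log p). \tag{S1}
$$
In particular, $\delta=o(b)$, $n=p^{o(1)}$, $r\le\sqrt n$ and $|\mathcal S_b|\le b^{-2}\le n$.

For the upper bounds, we rescale so that $\tau=1$ and every $\sigma_j=1$. Then $\rho_j=\beta_j$. The general version is unaffected. In the spiked version, only the deterministic grid of possible values of $\hat\sigma^2$ is rescaled.

By standard Gaussian bounds, with probability tending to one,
$$
\|y\|^2=(1+o(1))n,\qquad \|F\|_{\rm op}\vee\max_j\|u_j\|\le2\sqrt n,\qquad \|U\|_{\rm op}^2\le4p,\qquad \left|\frac{\|U\|_F^2}{np}-1\right|\le n^{-1/2}.
$$
Hence $\max_j\|x_j\|\le p^C$. Since $X-U$ has rank at most $r$, interlacing of singular values gives
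$$
\|U\|_F^2-2\sqrt n\,\|U\|_{\rm op}^2\le\sum_{i>\sqrt n}s_i(X)^2\le\|U\|_F^2.
$$
Thus $\hat\sigma^2=1+O(n^{-1/2})=1+o(\delta)$. We work on these events.

For a given $T$, write $N=n-|T|$, $\delta_T=\sqrt{\log p/N}$ and
$$
v_j=Q_TF\ell_j/\sqrt N,\qquad z_j=Q_Tu_j/\sqrt N,\qquad \bar x_j=Q_Tx_j/\|Q_Tx_j\|.
$$
Then $S_{jl}=\langle v_j+z_j,v_l+z_l\rangle$. Let $V_A$ and $Z_A$ be the matrices with columns $v_j$ and $z_j$, $j\in A$. Every set visited in Step 1 has $|T|\le n/4+k\le n/3$, which also shows that $|\hat{\mathcal S}|\le n$.

**Lemma 1.** *With probability tending to one, the following hold for every set $T$ visited in Step 1.*

*(a) For every block $A$, $\|Z_A^TZ_A-I\|_F\le(2+\eta/2)\delta_T\sqrt{|A|}$.*

*(b) For all $j,l\notin T$, $|\langle z_j,v_l\rangle|\le C\delta\|v_l\|$ and $|\langle z_j,y-\beta_ju_j\rangle|\le C\delta\sqrt n$.*

*(c) Uniformly in $j,l\in\mathcal S_b\setminus T$,*
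$$
S_{jl}=1_{\{j=l\}}+\langle v_j,v_l\rangle+o(b^2)(1+\|v_j\|+\|v_l\|).
$$

*Proof.* Fix an index set $A$ and a step number. In the spiked version, also fix one of the $O(n)$ grid values of $\hat\sigma^2$ in $[1/2,2]$. Run Step 1 without the columns in $A$, using the same thresholds and ordering.

The rule always takes the first flagged block. Therefore, as long as the full run has selected no member of $A$, it agrees with the reduced run for the realized $\hat\sigma^2$. It suffices to prove the bounds for reduced runs, at the cost of a factor $O(n^2)$ in the union bound. In a reduced run, conditionally on $(F,\check\varepsilon,U_{A^c})$, the matrix $Q_T$ is a fixed projection of rank $N$, and $U_A$ is standard Gaussian.

For (a), let $H$ be symmetric with $\|H\|_F=1$ and eigenvalues $h_i$. Then $N\langle H,Z_A^TZ_A-I\rangle$ is a sum of $N$ independent copies of $\sum_ih_i(g_i^2-1)$, with independent standard normal $g_i$. For $0<t<1/2$, one copy has log moment generating function at most $t^2/(1-2t)$. Chernoff's bound with $t=x/2$ gives, for $x=o(1)$,
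$$
\Pr\{\langle H,Z_A^TZ_A-I\rangle>x\}\le\exp\{-(1-o(1))Nx^2/4\}. \tag{S2}
$$
For $x=(2+\eta/4)\delta_T\sqrt{|A|}$, this is at most $p^{-(1+\eta/4)|A|}$.

The unit sphere of symmetric matrices has an $\eta/20$-net of size at most $(60/\eta)^{|A|^2}=p^{o(|A|)}$. Passing from the net to the sphere costs a factor $(1-\eta/20)^{-1}$, and $(2+\eta/4)/(1-\eta/20)\le2+\eta/2$. There are at most $p^i$ blocks of size $i$. The total failure probability is therefore at most $Cn^2\sum_{i\le k}p^{-(\eta/4-o(1))i}=o(1)$.

For (b), take $A=\{j\}$. Both $v_l$ and $y-\beta_ju_j$ are conditionally fixed. For any such vector $w$, the variable $\langle z_j,w\rangle$ is centred Gaussian with variance at most $\|w\|^2/N$. A union bound and $\|y-\beta_ju_j\|\le C\sqrt n$ prove (b).

For (c), take $A=\{j,l\}$. There are at most $n^2$ such sets inside $\mathcal S_b$. Hence (S2) and the Gaussian tail bound can be applied with $C\sqrt{\log n/n}$ in place of $\delta$. This quantity is $o(b^2)$ by (S1). ∎

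### S.2 | Proof of Theorem 1

*A flagged block contains a large common component.* Suppose that every $j\in A$ has $\|v_j\|^2\le\eta\delta/(8\sqrt k)$. Then
$$
\|V_A^TV_A\|_F\le\frac\eta8\,\delta\sqrt{|A|},\qquad \|Z_A^TV_A\|_F\le C\delta\sqrt{|A|}\,(\delta\sqrt k)^{1/2}=o(\delta\sqrt{|A|}),
$$
where the second bound uses Lemma 1(b). With Lemma 1(a), this gives
$$
\|S_A-I\|_F\le(2+5\eta/8+o(1))\delta_T\sqrt{|A|}.
$$
The same bound holds for $\|\Psi_A-I\|_F$, because $S_{jj}=1+o(1)$ on $A$ and $\hat\sigma^2=1+o(\delta)$. Thus $A$ is not flagged. Every flagged block therefore contains an index $j$ with
$$
\|v_j\|^2>\eta\delta/(8\sqrt k). \tag{S3}
$$

*A determinant decreases at each step.* Let the columns of $\Phi\in\mathbf R^{n\times r}$ be an orthonormal basis for the column space of $F$, and put $\Gamma_T=\Phi^TQ_T\Phi$. Adding one index gives $\Gamma_{T\cup\{j\}}=\Gamma_T-\Phi^T\bar x_j\bar x_j^T\Phi$. Hence
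$$
\det\Gamma_{T\cup\{j\}}=(1-\|P\bar x_j\|^2)\det\Gamma_T,
$$
where $P$ projects onto the column space of $Q_T\Phi$. That space contains $v_j$. For an index satisfying (S3), we have $\delta=o(\|v_j\|)$, and Lemma 1 gives
$$
\|P\bar x_j\|^2\ge\frac{\langle v_j+z_j,v_j\rangle^2}{\|v_j+z_j\|^2\|v_j\|^2}\ge\left(\frac{\|v_j\|-C\delta}{\|v_j\|+2}\right)^2\ge\frac{c\delta}{\sqrt k}.
$$
Adding the rest of the block cannot increase the determinant. At least $|T|/k$ blocks have been added, so
$$
\log\det\Gamma_T\le-c\delta|T|/k^{3/2}. \tag{S4}
$$

*The determinant cannot be too small.* Put $\tilde U=(I-\Phi\Phi^T)U=(I-\Phi\Phi^T)X$. Fix a set $T$ of size $t\le n/3$ and an index $j\in T$. The squared distance from $\tilde u_j$ to the span of the other columns of $\tilde U_T$ is $\chi^2_\nu$, with $\nu=n-r-t+1\ge n/2$.

Apply $\Pr(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$ with $x=e^{-2}p^{-8t/n}$. The resulting probability is at most $e^{-n/4}p^{-2t}$, and there are at most $p^t$ pairs $(T,j)$. Thus, with probability tending to one, simultaneously for all such $T$,
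$$
\|\tilde U_Tw\|\ge p^{-4t/n}\|w\|_\infty\qquad\text{for all }w\in\mathbf R^t.
$$

For a unit vector $g\in\mathbf R^r$, write $Q_T\Phi g=\Phi g-X_Tw$, and let $h$ be its norm. Applying $I-\Phi\Phi^T$ gives $\|\tilde U_Tw\|\le h$. Consequently,
$$
1\le h+\|X_Tw\|\le h\{1+t\,p^{C+4t/n}\}.
$$
The smallest eigenvalue of $\Gamma_T$ is therefore at least $p^{-C-8t/n}$, and
$$
\log\det\Gamma_T\ge-Cr\log p-8r\delta^2|T|. \tag{S5}
$$

Since $k^{3/2}r\delta\to0$, inequalities (S4) and (S5) imply $|T|\le Ck^{3/2}r\log p/\delta$. This is the stated bound, and it is $o(n)$. Step 1 therefore ends with no flagged block, and $\delta_T=(1+o(1))\delta$.

At termination, every block satisfies
$$
\|R_A-I\|_F\le(2+\eta+o(1))\delta\sqrt{|A|}. \tag{S6}
$$
In the general version, this is the stopping rule. In the spiked version, the stopping rule gives the same bound for $S_A-I$. In particular, $S_{jj}=1+O(\delta)$, and (S6) follows. Taking $|A|=2$ completes the proof. ∎

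### S.3 | A geometric inequality

Suppose that several vectors all have a substantial component along one direction. The next lemma shows that each vector in excess of the dimension forces about one more unit of squared inner product per vector in some small subfamily. Sums over $j\ne l$ run over ordered pairs.

**Lemma 2.** *Let $d\ge1$, and let $v_1,\dots,v_{q+d}$ lie in a subspace of dimension at most $q$. Suppose that some unit vector $g$ satisfies $|\langle v_j,g\rangle|\ge1$ for all $j$.*

*(a) Some pair $j\ne l$ has $|\langle v_j,v_l\rangle|\ge1$.*

*(b) For each integer $k>d+2$, some nonempty set $A$ with $|A|\le k$ satisfies*
$$
\sum_{j\ne l\in A}\langle v_j,v_l\rangle^2\ge d\left(1-\frac{d+1}{k-1}\right)|A|.
$$

*Proof.* Replace $g$ by its normalized projection onto the subspace, and then divide each $v_j$ by $\langle v_j,g\rangle$. No $|\langle v_j,v_l\rangle|$ increases. We may thus assume that $v_j=g+w_j$, where the $w_j$ are orthogonal to $g$ and span at most $q-1$ dimensions.

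The $w_j$ satisfy at least $d+1$ independent linear relations. Hence there are vectors $a_j$ spanning $\mathbf R^{d+1}$ with $\sum_jw_ja_j^T=0$. Discard the indices with $a_j=0$.

On invertible matrices $G$, the function $\sum_j\|Ga_j\|-\log|\det G|$ tends to infinity as $\|G\|\to\infty$ or $\det G\to0$. It therefore has a minimizer. At the minimizer, write $Ga_j=\pi_je_j$ with $\pi_j>0$ and $\|e_j\|=1$. The first-order condition and the linear relations give
$$
\sum_j\pi_je_je_j^T=I_{d+1},\qquad \sum_j\pi_jw_je_j^T=0. \tag{S7}
$$
In particular, $\pi_j\le1$ and $\sum_j\pi_j=d+1$. These are the Lewis weights.

Put $c_{jl}=\langle e_j,e_l\rangle$ and $W_{jl}=\langle w_j,w_l\rangle$, so that $\langle v_j,v_l\rangle=1+W_{jl}$. The second identity in (S7) yields
$$
\sum_{j,l}\pi_j\pi_l(1-c_{jl})W_{jl}=\Big\|\sum_j\pi_jw_j\Big\|^2\ge0. \tag{S8}
$$
The numbers $1-c_{jl}$ are nonnegative, vanish on the diagonal, and are not all zero. Hence $W_{jl}\ge0$ for some $j\ne l$, which proves (a).

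For (b), expanding $(W_{jl}+c_{jl})^2\ge0$ gives
$$
(1+W_{jl})^2\ge1-c_{jl}^2+2(1-c_{jl})W_{jl}.
$$
The right side vanishes when $j=l$. The first identity in (S7) gives $\sum_{j,l}\pi_j\pi_lc_{jl}^2=d+1$. Together with (S8), this shows that
$$
\sum_{j\ne l}\pi_j\pi_l\langle v_j,v_l\rangle^2\ge(d+1)^2-(d+1)=d(d+1).
$$

Form a random set $A$ by including each $j$ independently with probability $\pi_j$. Given $j,l\in A$, Markov's inequality bounds the probability of $|A|>k$ by $(d+1)/(k-1)$. Therefore
$$
E\Big[1_{\{|A|\le k\}}\sum_{j\ne l\in A}\langle v_j,v_l\rangle^2\Big]\ge d\left(1-\frac{d+1}{k-1}\right)E|A|.
$$
Some nonempty realization with $|A|\le k$ has the required property. ∎

### S.4 | Proof of Theorem 2

Let $T$ be the final pivot set, $\mathcal M=\mathcal S_b\setminus\hat{\mathcal S}$, $\bar y=y/\|y\|$ and $\lambda=\max_{j\notin\hat{\mathcal S}}\omega_j$.

*Discarded scores are small.* Let $\bar R^2$ be the mean of $R_{jl}^2$ over distinct pairs among the $n_0$ highest-scoring indices. Averaging the square of (S6) over their subsets of size $k$ gives $\bar R\le(2+\eta+o(1))\delta/\sqrt{k-1}$.

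Choose signs so that $\langle\pm\bar x_j,\bar y\rangle=\omega_j\ge\lambda$ for these indices. Then
$$
n_0^2\lambda^2\le\Big\|\sum_j\pm\bar x_j\Big\|^2\le n_0+n_0^2\bar R.
$$
Since $1/n_0=o(b^2)$,
$$
\lambda^2\le\frac{(2+\eta+o(1))\delta}{\sqrt{k-1}}+o(b^2). \tag{S9}
$$
For the chosen $k$, this gives $\lambda^2\le(1+\eta/2+o(1))\eta^2b^2$.

*A missed effect must be cancelled.* For $j\notin T$, we have $\langle z_j,u_j\rangle=\sqrt N\|z_j\|^2$. Lemma 1(a) and (b) then give $\langle z_j,\bar y\rangle=(1+o(1))\beta_j+O(\delta)$. Hence
$$
\omega_j\sqrt{S_{jj}}=\big|\langle v_j,\bar y\rangle+(1+o(1))\beta_j+O(\delta)\big|. \tag{S10}
$$
It follows that, for $j\in\mathcal M$,
$$
|\langle v_j,\bar y\rangle|\ge(1-o(1))b-\lambda\sqrt{S_{jj}}. \tag{S11}
$$
Set $d=\lfloor(1+\zeta)\mu\rfloor+1$. Then $d>(1+\zeta)\mu$ and $(d+1)/(k-1)\le2\eta^4$.

*The spiked version.* Suppose that $A\subseteq\mathcal M$ has size $d$. Here $S_{jj}=1+O(\delta)$, so $\|v_j\|=O(1)$, and (S11) gives $|\langle v_j,\bar y\rangle|\ge(1-2\eta)b$. By (S1), entrywise errors of order $o(b^2)$ have Frobenius norm $o(\delta\sqrt{|A|})$ on any block. Lemma 1(c) and the stopping rule therefore give
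$$
d(1-2\eta)^2b^2\le\|V_A^T\bar y\|^2\le\|V_A^TV_A\|_F\le(2+\eta+o(1))\delta\sqrt d.
$$
Thus $d/\mu\le(1+\eta/2)^2(1-2\eta)^{-4}+o(1)<1+\zeta$, a contradiction.

*The general version.* Call $j\in\mathcal M$ *long* if $\|v_j\|^2>\eta$, and *short* otherwise. For distinct $j,l\in\mathcal M$, Lemma 1(c), (S6) and $\sqrt{S_{jj}}\le\|v_j\|+2$ give
$$
|\langle v_j,v_l\rangle|\le C\delta(1+\|v_j\|)(1+\|v_l\|).
$$
After normalization, the long vectors thus have inner products $O(\delta)$ with each other and with every short $v_l$.

Since $r\delta\to0$, any collection of at most $r+1$ normalized long vectors has a Gram matrix with smallest eigenvalue at least $1/2$. All $v_j$ lie in the column space of $Q_TF$. The number $q_0$ of long indices is therefore at most $r$. Moreover, the projection of a short $v_l$ onto the span of the long vectors has squared norm $O(r\delta^2)=o(b^2)$.

Subtract this projection, and call the result $v_l'$. The vectors $v_l'$ lie in a space of dimension at most $r-q_0$. For short indices, $S_{ll}\le1+\eta+o(1)$, so (S11) gives
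$$
|\langle v_l',\bar y\rangle|\ge b-\lambda\sqrt{1+\eta}-o(b). \tag{S12}
$$
For distinct short indices, $\langle v_j',v_l'\rangle=S_{jl}+o(b^2)$. By (S6), every block $A$ of short indices then satisfies
$$
\sum_{j\ne l\in A}\langle v_j',v_l'\rangle^2\le\{(1+\eta)^2(2+\eta)^2+o(1)\}\delta^2|A|. \tag{S13}
$$

Suppose that $|\mathcal M|\ge r+d$. Then there are at least $(r-q_0)+d$ short indices. The right side of (S12) is at least $(1-2\eta)b$. Apply Lemma 2(b) to the vectors $v_l'/\{(1-2\eta)b\}$, and compare with (S13). This gives
$$
\frac d\mu\le\frac{(1+\eta)^2(1+\eta/2)^2}{(1-2\eta^4)(1-2\eta)^4}+o(1).
$$
For $\eta\le1/20$, the fraction is at most $e^{12\eta}=e^{0.6\zeta}$, which is less than $1+\zeta$. This contradicts $d>(1+\zeta)\mu$. ∎

### S.5 | Proof of Theorem 3

Put $d_0=\lfloor(1-\zeta)\mu\rfloor$. In the general case, choose disjoint sets $A$ and $B$ uniformly at random, with $|A|=d=d_0+1$ and $|B|=r-1$. In the spiked case, take $|A|=d=d_0$ and $B=\varnothing$; there is nothing to prove if $d_0=0$.

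Let $\gamma^2=1-(d+2|B|)b^2$ and $a=b/\gamma$. Conditions 2 and 3 give $\gamma\to1$ and $da^2\to0$. With independent standard normal $\xi_j$, $f_0$ and $f_j$ $(j\in B)$, generate each observation by
$$
x_j=\begin{cases}\kappa(\xi_j+af_0),&j\in A,\\(\xi_j+f_j)/\sqrt2,&j\in B,\\\xi_j,&\text{otherwise},\end{cases}
\qquad
y=b\sum_{j\in A}\xi_j+b\sum_{j\in B}(\xi_j-f_j)-\gamma f_0.
$$
Here $\kappa=1$ in the spiked case and $\kappa=(1+a^2)^{-1/2}$ in the general case.

This is model (1), with $\beta_j=b/\sigma_j$ on $A\cup B$ and $\beta_j=0$ elsewhere. Condition 1 holds, $\tau=1$ and $\mathcal S_b=A\cup B$. The response is uncorrelated with every predictor and is therefore independent of $X$.

The law $P_A$ of the data does not depend on $B$. Given $A$ and the data, $B$ is uniform in $A^c$, so
$$
\Pr(\hat{\mathcal S}\cap B\ne\varnothing)\le rp^{\zeta/4}/(p-d)\to0.
$$
It remains to show that the list also avoids $A$.

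Let $P_0$ be the law under which all entries of $(X,y)$ are independent standard normal. For $A'\subseteq A$ with $|A'|=i$, let $\Lambda_{A'}$ be the likelihood ratio of $X_{A'}$ under $P_A$ relative to $P_0$. It depends only on $A'$. The covariance matrix $\Sigma_i$ of a row of $X_{A'}$ satisfies $\|\Sigma_i-I\|_F^2\le id_0a^4$ in both cases.

Set $\theta=\zeta/2$. The eigenvalues $h$ of $\Sigma_i-I$ satisfy $|h|\le da^2\to0$. Gaussian integration gives
$$
E_0\Lambda_{A'}^{1+\theta}=\prod_h\{(1+h)^{\theta}(1-\theta h)\}^{-n/2}=\exp\Big\{(1+o(1))\frac{n\theta(1+\theta)}4\|\Sigma_i-I\|_F^2\Big\}.
$$
Now $na^4/4=(1+o(1))\log p/\mu$ and $(1+\theta)(1-\zeta)<1-\theta$. Hence
$$
E_0\Lambda_{A'}^{1+\theta}\le p^{\,i\theta(1-\theta)}. \tag{S14}
$$

Let $\bar\Lambda_j$ be the average of $\Lambda_A$ over the sets of size $d$ that contain $j$. Then $E_0\bar\Lambda_j^{1+\theta}$ is the average of $E_A\bar\Lambda_j^\theta$ over these sets. For a fixed $A\ni j$, integrating out the columns outside $A$ gives
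$$
E_A(\bar\Lambda_j\mid X_A)=\sum_{A':\,j\in A'\subseteq A}w_{A'}\Lambda_{A'}.
$$
Here $w_{A'}$ is the proportion of the averaged sets that meet $A$ exactly in $A'$, so $w_{A'}\le(d/p)^{|A'|-1}$.

There are at most $d^{i-1}$ terms with $|A'|=i$, and $E_A\Lambda_{A'}^\theta=E_0\Lambda_{A'}^{1+\theta}$. Conditional Jensen's inequality, subadditivity of $x^\theta$ and (S14) now give
$$
E_0\bar\Lambda_j^{1+\theta}\le\sum_{i=1}^d d^{i-1}(d/p)^{\theta(i-1)}p^{i\theta(1-\theta)}\le p^{\theta(1-\theta)}\sum_{i\ge1}(d^2p^{-\theta^2})^{i-1}\le2p^{\theta(1-\theta)},
$$
because $d=p^{o(1)}$.

Finally, apply Hölder's inequality jointly over the data, any randomization and a uniformly chosen index $j$. Since $|\hat{\mathcal S}|\le p^{\theta/2}$,
$$
E|\hat{\mathcal S}\cap A|=\frac dp\sum_jE_0\big(1_{\{j\in\hat{\mathcal S}\}}\bar\Lambda_j\big)\le d\,(p^{\theta/2-1})^{\frac{\theta}{1+\theta}}\,(2p^{\theta(1-\theta)})^{\frac1{1+\theta}}\le2d\,p^{-\frac{\theta^2}{2(1+\theta)}}\to0.
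$$
On average over $(A,B)$, the list thus misses all of $A\cup B$ with probability tending to one. For each $n$, some deterministic choice of $(A,B)$ does at least as well as the average. The size of $A\cup B$ is $r+d_0$ in the general case and $d_0$ in the spiked case. ∎

### S.6 | Proof of Theorem 4

By (4), Conditions 2 and 3 hold for any fixed $\mu$. Lemma 1 and Theorem 1 therefore apply.

(a) By monotonicity, we may take $b=5\sqrt\delta$.

Consider the general version with $k=2$. The derivations of (S9), (S12) and (S13) remain valid, and (S9) gives $\lambda\le(1.5+o(1))\sqrt\delta$. The right side of (S12) then exceeds $3\sqrt\delta$. If $r+1$ indices were missed, Lemma 2(a) would give two short indices with $|\langle v_j',v_l'\rangle|\ge9\delta$. However, (S13) bounds this quantity by $3\delta$.

Consider the spiked version with $k=1$. For $j\notin T$, the stopping rule gives $|S_{jj}-1|\le(2.25+o(1))\delta$. Lemma 1(a) gives $\|z_j\|^2\ge1-(2.125+o(1))\delta$. With Lemma 1(b), these imply $\|v_j\|\le2.1\sqrt\delta$.

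By (S10), every $j\in\mathcal S_b\setminus T$ has $\omega_j\ge2.8\sqrt\delta$. Every $j\notin T$ with $|\beta_j|\le n_0^{-1/2}$ has $\omega_j\le2.2\sqrt\delta$. Since $\sum_j\beta_j^2\le1$, fewer than $n_0$ indices have $|\beta_j|>n_0^{-1/2}$. Hence all of $\mathcal S_b$ is retained.

(b) Put $h_j=\beta_j\|Q_Tx_j\|$ for $j\notin T$, so that $Q_TX\beta=\sum_jh_j\bar x_j$. By Theorem 1 and $s\delta\to0$, the Gram matrix of the $\bar x_j$ with $\beta_j\ne0$ has smallest eigenvalue at least $1/2$. Since $\alpha=0$, the entries of $X\beta$ and $\check\varepsilon$ have variance at most one. Thus, with probability tending to one,
$$
\|h\|_1\le\sqrt{2s}\,\|X\beta\|\le C\sqrt{sn}.
$$
The set $T$ depends only on $X$, which is independent of $\check\varepsilon$. Hence $\max_j|\bar x_j^T\check\varepsilon|\le C\sqrt{\log p}$ with probability tending to one. It follows that
$$
\max_{j\notin T}|\bar x_j^Ty-h_j|\le3\delta\|h\|_1+C\sqrt{\log p}\le C\sqrt{s\log p}.
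$$
Lemma 1(a) and (b) give $S_{jj}\ge1/2$, so $|h_j|\ge b\sqrt n/2$ for $j\in\mathcal S_b\setminus T$. If the constant in the lower bound on $b$ is large enough, each such index outranks every index with $\beta_l=0$. Since $s<n_0$, it is retained. ∎
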